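# A finite predictability horizon for multivariate volatility and quantile dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic theory for financial time series commonly treats the data as a function of independent shocks whose individual influence fades with time. We show that the Gaussian scalar BEKK-GARCH model behaves in the opposite way when its dimension is large and its persistence $a+b$ is close to one. Two stationary paths that share all shocks but one decorrelate within order $1/(1-a-b)$ periods, even if that shock is changed by an exponentially small amount. Up to a constant factor, this is as fast as if every later shock were redrawn. Moreover, the entire sequence of shocks explains a vanishing fraction of the variance of any portfolio return, and the portfolio's value-at-risk path is asymptotically independent of that sequence. The proofs establish an instability at every small scale of the spectrum, followed by a cascade of errors towards the largest eigenvalues.

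**Keywords:** BEKK-GARCH; conditional quantiles; functional dependence; predictability; random matrices.

## 1. Introduction

A convenient way to handle temporal dependence is to write a process as a measurable function of independent and identically distributed (iid) shocks, and to measure the effect of replacing one of them (Wu, 2005). Rai, Roy, Dattner and Deb (2026) use such a representation to study conditional means, volatilities and quantiles in the model $\boldsymbol Y_t=\mu(\boldsymbol X_t)+\Sigma^{1/2}(\boldsymbol X_t)\boldsymbol e_t$. They list BEKK-GARCH among the specifications they wish to cover. This raises a question that comes before estimation: how much of the volatility and quantile dynamics of such a model is determined by its shocks?

For univariate GARCH, the answer is all of it. We study the simplest multivariate version,
$$
\boldsymbol Y_t=H_t^{1/2}\boldsymbol e_t,\qquad H_{t+1}=\delta h\,I+a\,\boldsymbol Y_t\boldsymbol Y_t^\top+b\,H_t,\qquad \delta=1-a-b. \tag{1}
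$$
Here $a,b,\delta,h>0$, the shocks $\boldsymbol e_t$ are iid $\mathcal N_p(0,I)$, and $H_t^{1/2}$ is the symmetric positive square root. We find that in a large and persistent system, the answer is asymptotically none of it.

The paper makes two contributions. First, it proves that the predictability horizon of (1) is of order $1/\delta$, uniformly over perturbations that range from order one down to exponentially small. This is much stronger than a failure of two paths to merge. Under ordinary chaos, every additional digit of accuracy lengthens the horizon by a fixed amount. Here, polynomially many additional digits leave our bound unchanged. Second, it proves that conditioning on all past and future shocks does not change the limiting law of a portfolio's conditional quantile path.

Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

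## 2. Literature Review

Stationary univariate GARCH processes are explicit functions of their shocks (Nelson, 1990; Bougerol and Picard, 1992). For the BEKK model of Engle and Kroner (1995), the closest earlier result is that of Boussama, Fuchs and Stelzer (2011). They prove stationarity and geometric ergodicity by Markov chain methods, and remark on the difficulty of finding a contraction condition. Pedersen and Wintenberger (2018) linearize Gaussian BEKK-ARCH models by passing to different noise variables. Ding and Zheng (2022) study sample covariance spectra under scalar BEKK in high dimension. The continuous-time analogue of (1) is the matrix Kesten equation of Gautié, Bouchaud and Le Doussal (2021), whose stationary law is inverse Wishart. The limiting spectrum in our Lemma 2 is a boundary case of that law. These results concern the distribution of one path, whereas ours concern two paths with common shocks.

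Lorenz (1969) argued that errors cascading from small scales to large ones can impose a finite predictability horizon; see also Palmer, Döring and Seregin (2014). Stochastic equations whose solutions are not functions of their noise go back to Tsirelson (1975), and they arise in turbulent transport (Le Jan and Raimond, 2002). We have not found a published result of either kind for a volatility model.

Our proofs borrow several standard tools. These are resolvent descriptions of eigenvector overlaps (as in Bun, Bouchaud and Potters, 2018), the study of a two-point motion near the diagonal (Baxendale and Stroock, 1988), and the Bures–Wasserstein metric (Bhatia, Jain and Lim, 2019).

## 3. Methodology

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. Throughout, $\boldsymbol v\in\mathbb R^p$ is an arbitrary deterministic unit vector of portfolio weights.

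### 3.1 Mathematical framework

A *stationary solution* is a stationary sequence $(H_t,\boldsymbol e_t)_{t\in\mathbb Z}$ satisfying (1), in which $\boldsymbol e_t$ is independent of $(H_s,\boldsymbol e_{s-1})_{s\le t}$. Since $a+b<1$, Theorem 2.4 of Boussama et al. (2011) shows that such a solution exists, is unique in law, has finite variance and is geometrically $\beta$-mixing. By uniqueness, its law is invariant under simultaneous rotation of the $H_t$ and $\boldsymbol e_t$.

Limits are taken along any sequence of models such that, for a fixed $\theta\in(0,1/2)$,
$$
a\to0,\qquad a^{2-\theta}\le\delta\le a^{\theta}\min\{a,\;pa^2\}. \tag{2}
$$
An example is $a=1/p$, $\delta=p^{-3/2}$. There is no upper bound on $p$.

Given $\eta\in(0,1]$, we define a perturbed path $(\tilde H_t,\tilde{\boldsymbol Y}_t)$. It starts from $\tilde H_{-1}=H_{-1}$. At time $-1$ it uses the shock
$$
\sqrt{1-\eta^2}\,\boldsymbol e_{-1}+\eta\,\boldsymbol e',
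$$
where $\boldsymbol e'$ is an independent standard Gaussian vector. At all times $t\ge0$ it uses the original $\boldsymbol e_t$. Both paths have the stationary law. The choice $\eta=1$ is the coupling of Wu (2005).

### 3.2 Asymptotic theory for returns and conditional volatility

The first result bounds the predictability horizon without reference to the size of the perturbation.

**Theorem 1.** *There is $\sigma=\sigma(\theta)>0$ such that, under (2), the following hold uniformly over $\exp(-a^{-\sigma})\le\eta\le1$.*

*(i) For every fixed $T\ge0$ and $t=\lfloor T/\delta\rfloor$,*
$$
e^{-2T}-o(1)\;\le\;\operatorname{Corr}\big(\boldsymbol v^\top H_t\boldsymbol v,\ \boldsymbol v^\top\tilde H_t\boldsymbol v\big)\;\le\;6e^{-T/2}+o(1).
$$

*(ii) The return correlations are nonnegative and, uniformly in $T\ge1$,*
$$
\delta\sum_{0\le t<\lfloor T/\delta\rfloor}\operatorname{Corr}\big(\boldsymbol v^\top\boldsymbol Y_t,\ \boldsymbol v^\top\tilde{\boldsymbol Y}_t\big)\;\le\;2+o(1)\,T .
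$$

The lower bound $e^{-2T}$ is the correlation that would remain if *all* shocks from time $-1$ onwards were redrawn independently.

The proof has two stages. Errors among eigenvalues that are $y$ times the largest one grow at a rate of at least order $\delta y^{-1/2}$. At small scales they therefore saturate within $o(1/\delta)$ periods. A balance law then shows that correlation at large scales can be sustained only by a supply from small scales, and that this supply has stopped.

The next result shows that the scale $\min\{a,pa^2\}$ in (2) is the correct one, up to the factor $a^\theta$.

**Proposition 1.** *If $\delta>\min\{a,(p+2)a^2/b\}$, then two paths with integrable initial covariance matrices and the same shocks satisfy $\mathbb E|\boldsymbol Y_t-\tilde{\boldsymbol Y}_t|^2\to0$ geometrically fast. The stationary $\boldsymbol Y_t$ is then a function of $(\boldsymbol e_s)_{s\le t}$.*

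### 3.3 Asymptotic theory for conditional quantiles

Let $\mathcal S$ be the $\sigma$-field generated by all the shocks $(\boldsymbol e_t)_{t\in\mathbb Z}$. At level $u\in(1/2,1)$, the conditional value-at-risk of the portfolio is $\mathrm{VaR}_t=\Phi^{-1}(u)(\boldsymbol v^\top H_t\boldsymbol v)^{1/2}$. We standardize it as
$$
Z_t=\frac{2\sqrt\delta}{a}\left(\frac{\mathrm{VaR}_t}{\Phi^{-1}(u)\sqrt h}-1\right).
$$
Let $(\mathsf Z_T)$ be the centered Gaussian process with covariance $e^{-|T-T'|}$.

**Theorem 2.** *Under (2), the following hold.*

*(i) $\operatorname{Var}\big(\mathbb E[\boldsymbol v^\top\boldsymbol Y_0\mid\mathcal S]\big)\big/\operatorname{Var}(\boldsymbol v^\top\boldsymbol Y_0)\to0$.*

*(ii) For fixed $T_1,\dots,T_k$ and every bounded continuous $f$,*
$$
\mathbb E\big[f(Z_{\lfloor T_1/\delta\rfloor},\dots,Z_{\lfloor T_k/\delta\rfloor})\,\big|\,\mathcal S\big]\longrightarrow\mathbb Ef(\mathsf Z_{T_1},\dots,\mathsf Z_{T_k})\quad\text{in probability}.
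$$

Thus an observer who knows every shock faces asymptotically the same uncertainty about the quantile path as one who knows none. In particular, every model in (2) with sufficiently small $a$ lacks a causal representation in its own shocks. Also, by Theorem 1(ii) with $\eta=1$, the squared functional dependence measure of $\boldsymbol v^\top\boldsymbol Y_t$ averages to $(2-o(1))\operatorname{Var}(\boldsymbol v^\top\boldsymbol Y_0)$ over long horizons. This is the value for two independent paths.

## 4. Conclusions

In a large, persistent scalar BEKK model, the shocks fix the distribution of the volatility and quantile dynamics but say almost nothing about their realization. This affects any argument that compares paths under common shocks, including functional dependence bounds, pathwise shock attribution and simulation with common random numbers. It does not affect mixing, or the recovery of $H_t$ from observed returns. Nor does it exclude a causal representation through some other iid sequence.

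Our results are asymptotic, and we make no claim about a particular calibration. General intercept matrices, non-Gaussian shocks and the exact decay profile in Theorem 1(i) remain open.

## Appendix A. Proofs

### A.1 Notation and the one-step expansion

Put $\kappa=\delta/a^2$ and $\tau=\kappa^{-1}\operatorname{tr}$. Rescaling $H_t$ changes only $h$, so we take $h=\kappa/(2p)$. Then $\mathbb E\tau(H_t)=1/2$. By (2), each of $1/\kappa$, $a\kappa$ and $h$ is at most $a^\theta$.

We drop the time index and mark the next period by $+$. The expectation $\mathbb E_\circ$ and the moment norms $\|\cdot\|_k$ are conditional on the present pair $(H,\tilde H)$. A tilde always refers to the perturbed path. Define
$$
S=H^{1/2},\qquad D=S-\tilde S,\qquad \Delta=H-\tilde H=SD+D\tilde S,
$$
$$
d^2=\tau(D^2),\qquad M=\tau(\Delta^2),\qquad \Lambda=2+\|H\|+\|\tilde H\|+\tau(H)+\tau(\tilde H).
$$
With $W=\boldsymbol e\boldsymbol e^\top-I$, the recursion reads
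$$
H_+=H+\delta(hI-H)+aSWS,\qquad \Delta_+=(1-\delta)\Delta+a(SWD+DW\tilde S). \tag{A.1}
$$

Let $(s_i,\boldsymbol u_i)$ be the eigenpairs of $S$. The *overlap measure* $O$ puts mass $\kappa^{-1}\langle\boldsymbol u_i,\tilde{\boldsymbol u}_j\rangle^2$ at $(s_i,\tilde s_j)$. We write $\lambda=s^2$ and $\tilde\lambda=\tilde s^2$. For $x>0$, set $R_x=(H+xI)^{-1}$ and
$$
n(x)=\tau(HR_x),\qquad \ell=n-\tilde n,\qquad G(x)=\tau(HR_x\tilde H\tilde R_x),\qquad g(x)=\sqrt{1+1/x}.
$$

Let $z=a^{10\sigma}$. The notation $X\lesssim Y$ means $X\le Cz^{-C}Y$, where the exponent depends only on $\theta$. The prefactor may also depend on a moment order. The symbol $\varepsilon$ denotes any deterministic bound $\lesssim a^c$ with $c=c(\theta)>0$. There are finitely many such exponents, so we may choose $\sigma$ so small that every $\varepsilon$ tends to zero. A constant displayed as $C$ or $c$ does not depend on $z$.

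Let $\mathcal GF$ be the drift that Itô's formula assigns to a trace $F$ under the algebraic rules
$$
dH=-H\,dt+S\,dW\,S,\qquad d\tilde H=-\tilde H\,dt+\tilde S\,dW\,\tilde S,\qquad \tau(A\,dW\,B\,dW)=\tau(A)\tau(B)\,dt .
$$
To account for the intercept, we add $1/(2x)$ when $F$ is $n(x)$ or $\tilde n(x)$. For $x\ge z$ we use the following traces, whose *order* $m$ is the number of factors $\Delta$:

- order 0: $xn(x)$, $x\tilde n(x)$ and $x^2G(x)$;
- order 1: $x\ell(x)=\tau(xR_x\,\Delta\,x\tilde R_x)$;
- order 2: $M$ and $\tau\{(xR_x)^3\Delta(x\tilde R_x)^3\Delta\}$.

**Lemma 1.** *For these traces and every fixed $k$, uniformly in $x\ge z$,*
$$
|\mathbb E_\circ F_+-F-\delta\,\mathcal GF|\le\varepsilon\delta\Lambda^Cd^m,\qquad
\|F_+-F\|_k\lesssim\Lambda^C\begin{cases}a\,d^m,&m\le1,\\ a\,d\sqrt M+\delta d^2,&m=2.\end{cases}
$$
*If $m=2$ and one factor $\Delta$ is left at its present value, the term $\delta d^2$ may be omitted.*

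*Proof.* The increment $E=H_+-H$ has operator norm at most $C\Lambda a\kappa$ in every conditional $L^k$. Expand
$$
(R_x)_+=\sum_{j<K}(-R_xE)^jR_x+(-R_xE)^K(R_x)_+,\qquad K=\lceil4/\theta\rceil .
$$
The remainder in $x(R_x)_+$ has norm $\lesssim\Lambda^K\delta^2$ in every conditional $L^k$. By (A.1), the moments of $\tau(H_+)$ are $\lesssim\Lambda^C$, and those of $\kappa^{-1}\|\Delta_+\|_{\rm tr}$ and $\sqrt{M_+}$ are $\lesssim\Lambda^Cd$. The remainder is therefore negligible in all three assertions.

Insert (A.1) into the other terms. A term with $j\ge1$ factors $W$ has the form $\kappa^{-1}a^j\operatorname{tr}(A_1W\cdots A_jW)$, where each $A_i$ begins and ends with $S$, $\tilde S$ or $D$. Bounding two factors in Frobenius norm gives
$$
\|A_i\|_{\rm tr}\lesssim\Lambda^C\kappa\, d^{m_i},
$$
where $m_i$ counts the factors $D$ and $\Delta$ in $A_i$. Each surviving $\Delta$ allows one $d$ to be replaced by $\sqrt M$. Expand $W=\boldsymbol e\boldsymbol e^\top-I$, and use Hölder's inequality with $\|\boldsymbol e^\top A\boldsymbol e\|_k\le C\|A\|_{\rm tr}$. The term then has $L^k$ norm
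$$
\lesssim\Lambda^C\kappa^{-1}(a\kappa)^jd^m .
$$
The factor $\kappa^{-1}(a\kappa)^j$ equals $a$ for $j=1$, equals $\delta$ for $j=2$, and is at most $\varepsilon\delta$ for $j\ge3$.

Terms with $j=1$ are centered, and they retain a factor $\Delta$ when $m=2$. For $j=2$, Wick's formula gives the mean $\delta\tau(A_1)\tau(A_2)+a^2\tau(A_1A_2^\top)$. The second summand is at most $\varepsilon\delta\Lambda^Cd^m$, because $a^2=\delta/\kappa$.

Finally, the terms without $W$ give the drift due to $-H$ and $-\tilde H$, within the stated error. Those containing $\delta hI$ are negligible, except when it replaces the only factor $H$ in $xn(x)$, or $\tilde H$ in $x\tilde n(x)$. That term is $\delta h\,\tau(xR_x)=\delta/2-\delta h\,n(x)$. ∎

### A.2 The spectrum

Since $HR_x=I-xR_x$, the rules give
$$
\mathcal Gn=\frac x2\,\partial_x(1+n)^2+\frac1{2x}.
$$
The right side vanishes for $n=g-1$. Fix $\gamma=2-1/2400$. Suppose $n_1,n_2$ are nonnegative, decreasing and $O(1/x)$. Put $l=n_1-n_2$ and $\bar g=1+(n_1+n_2)/2$. The difference of the two right sides is $x(\bar gl)'$. Since $\bar g\ge1$ and $\bar g'\le0$, integration by parts gives
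$$
\int_z^\infty2l\,x(\bar gl)'\,x^{\gamma-1}dx\le-\int_z^\infty(\bar gl)^2\Big(\frac{x^\gamma}{\bar g}\Big)'dx\le-\gamma\int_z^\infty l^2x^{\gamma-1}dx. \tag{A.2}
$$

**Lemma 2.** *Every fixed moment of $\Lambda$ is eventually bounded. Let $\Omega$ be the event that $\|H\|\le100$ and*
$$
x^{i+1}\big|\partial_x^i(1+n-g)\big|\le\varepsilon\qquad(x\ge z,\ i=0,1,2),
$$
*and that the same bounds hold for $\tilde H$. Then $\mathbb P(\Omega^c)=O(a^k)$ for every $k$.*

*Proof.* The variance $h_t=\boldsymbol v^\top H_t\boldsymbol v$ satisfies $h_{t+1}=\delta h+(b+a\xi_t^2)h_t$, with iid standard normal $\xi_t$. For $j=\lfloor\kappa/4\rfloor$,
$$
\mathbb E(b+a\xi^2)^j\le e^{-j\delta}\,\mathbb Ee^{ja(\xi^2-1)}\le e^{-j\delta+2j^2a^2}\le e^{-j\delta/2}.
$$
Iteration gives $\mathbb Eh_t^j\le(3h)^j$, and hence $\mathbb E\tau(H)^j\le(3/2)^j$. For an independent standard Gaussian vector $\boldsymbol\xi$,
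$$
j!\;\mathbb E\|H\|^j\le\mathbb E(\boldsymbol\xi^\top H\boldsymbol\xi)^j\le(p+2j)^j(3h)^j\le(3\kappa)^j .
$$
Thus $\mathbb E\|H\|^j\le50^j$. This proves the assertions about $\Lambda$ and $\|H\|$.

Let $q^*=\int_z^\infty(1+n-g)^2x^{\gamma-1}dx$. Lemma 1 and (A.2) give
$$
q^*_+\le(1-\delta)q^*+\varepsilon\delta\Lambda^C+\chi,
$$
where $\chi$ is a martingale difference with unconditional $L^k$ norm $\lesssim a$. By stationarity and Burkholder's inequality, $q^*$ has $L^k$ norm $\lesssim\varepsilon+a/\sqrt\delta$, which is again an $\varepsilon$. By Markov's inequality, after enlarging $\varepsilon$, we have $q^*\le\varepsilon$ and $\Lambda\le C$ outside an event of probability $O(a^k)$ for all $k$.

We now use the standard interpolation inequality
$$
\max_{i\le2}|l^{(i)}(x)|\le C\rho\sup_{[x,x+\rho]}|l'''|+C\rho^{-3}\|l\|_{L^2[x,x+\rho]},\qquad0<\rho\le1. \tag{A.3}
$$
It bounds $|\partial_x^i(1+n-g)|$ on $[z,\infty)$ by some $\varepsilon_1$ of the form $\varepsilon$. This proves the claim for $x\le\varepsilon_1^{-1/4}$. For large $x$ we have $x^{i+1}n^{(i)}(x)=(-1)^ii!\,\tau(H)+O(1/x)$. Evaluating at $x=\varepsilon_1^{-1/4}$ gives $|\tau(H)-1/2|\le\varepsilon$, and the claim follows for larger $x$ too. ∎

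The function $g-1$ is the Stieltjes transform of $\pi^{-1}\sqrt{(1-\lambda)/\lambda}\,d\lambda$ on $[0,1]$. Hence, uniformly on $\Omega$,
$$
\tau(H^2)\to\tfrac18,\qquad\text{and}\qquad \tau\big(H\,\mathbf 1\{H>1+\rho\}\big)\to0\quad\text{for each }\rho>0. \tag{A.4}
$$

### A.3 Instability at every small scale

Put $\xi=(s+\tilde s)^2$ and $\zeta=s\tilde s$, and define
$$
P=(1+\lambda)(1+\tilde\lambda)=(1-\zeta)^2+\xi,\qquad
\Theta=\frac{(1-\zeta)^2(2+\lambda+\tilde\lambda)}{\xi},\qquad
\varrho=\frac38\Theta+\zeta-\frac{3(1-\zeta^2)}P .
$$
The function $\varrho$ will be a local growth rate of errors. It changes sign, but a suitable average over scales is positive.

**Lemma 3.** *There are $\alpha>0$ and a bounded, compactly supported $\mu\ge0$ with $\int\mu>0$ such that $f=P^{-3}\{\varrho-\alpha(1+\Theta)\}$ satisfies*
$$
\int\mu(v)\,f(e^{-v/2}s,\,e^{-v/2}\tilde s)\,dv\ge0\qquad\text{for all }s,\tilde s>0 .
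$$

*Proof.* Fix $\omega=\zeta/\xi\in[0,1/4]$ and regard everything as a function of $\xi$. Then
$$
\Theta=(1-\zeta)^2+2(1-\zeta)^3/\xi,\qquad \xi P'=P-(1-\zeta^2).
$$
We have $\Theta\sim2/\xi$ as $\xi\to0$. Also $\Theta\ge(1-\zeta)^2/2$, which gives $\varrho\ge(1+\Theta)/8-3/\xi$. So there is $K$, independent of $\omega$, such that
$$
\varrho\ge(1+\Theta)/10\qquad\text{when }|\log\xi|\ge K. \tag{A.5}
$$

*Step 1: $\int_0^\infty\xi^k\varrho P^{-3}d\xi\in(0,\infty]$ for every real $k$.*

By (A.5), we may assume that $\xi^k(1+\Theta)P^{-3}$ is integrable. This forces $k>0$. Let $\langle\cdot\rangle$ denote the average with weight $\xi^kP^{-3}$. Integrating $(\xi^{k+1}P^{-3})'$ gives
$$
\langle\varrho\rangle=\langle\tfrac38\Theta+\zeta\rangle+k-2,
$$
which settles $k\ge2$.

Let $0<k<2$. Integrating $(\xi^kP^{-2})'$ gives $\langle(1-\zeta)(k+(4-k)\zeta)/\xi\rangle=2-k$. Using this identity to eliminate $\langle1/\xi\rangle$, we obtain
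$$
\langle\varrho\rangle=\beta+\Big\langle\frac\zeta4+\frac38\zeta^2-\frac{3\omega}4(1-\zeta)^2-\frac{3\omega}k(1-\zeta)\Big\rangle,\qquad
\beta=k+\frac3{2k}-\frac{19}8\ge\sqrt6-\frac{19}8>0 .
$$
This settles $\omega=0$.

For $\omega>0$, put $\vartheta=2\omega/(1-2\omega)\in(0,1]$, $u=\zeta/\vartheta$, $m_1=\langle u\rangle$ and $m_2=\langle\zeta^2\rangle$. Then $P=1+2u+\vartheta^2u^2$, so $(1+u)^2/P$ is nondecreasing. Comparison with the weight $u^k(1+u)^{-6}$ gives the inequality below. Integration of $(\xi^{k+1}P^{-2})'$ gives the identity:
$$
m_1\ge\frac{k+1}{4-k},\qquad(3-k)m_2=k+1-2(1-k)m_1 .
$$
We can now write $(1+\vartheta)\langle\varrho\rangle=c_0-c_1\vartheta+c_2\vartheta^2$, where
$$
c_0=\beta+\frac38m_2,\qquad c_1=\frac{11}4-k-\frac{m_1}4,\qquad c_2=\frac{2k+3}{2k}\,m_1\ge\frac85 .
$$
The last bound follows from $26k^2-39k+15>0$. It suffices to prove that $4c_0c_2>\max(c_1,0)^2$.

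If $k\ge1$, then $m_1\ge2/3$ and $m_2\ge1$. The claim follows from $\frac{32}5(\sqrt6-2)>(19/12)^2$.

If $k<1$, put $j=1-k$. After substituting for $m_2$, the function $4c_0c_2-\max(c_1,0)^2$ is concave in $m_1$. Since $m_2\ge0$, it is enough to check two endpoints.

- At $m_1=(k+1)/(2j)$, use $\beta\ge\frac18+\frac j2+\frac32j^2\ge j$. This gives $4c_0c_2=(\beta/j)(2k+5+3/k)\ge10>(11/4)^2$.
- At $m_1=(2-j)/(3+j)\ge\frac23-\frac59j$, we have $m_2=1-\frac{10j}{(2+j)(3+j)}\ge1-\frac53j$. Hence $c_0\ge\frac12-\frac j8+\frac32j^2$ and $c_1\le1.59+1.14j$. The function is therefore at least $0.67-4.43j+8.3j^2$, whose discriminant is negative.

*Step 2: choice of $\mu$.*

Take $\mu(v)=e^{-v^2/A}\mathbf 1\{|v|\le A^2\}$, with $A\ge K+2$, and take $\alpha\le1/20$. In the variable $v=\log\xi$, we need $\int\mu(v_0-v)f\,dv\ge0$ for all $v_0$ and $\omega$. On its support, this weight is proportional to $e^{kv}e^{-v^2/A}$, where $k=2v_0/A$. By (A.5), $f\ge P^{-3}/20$ outside $[-K,K]$. Inside that interval, $f\ge-C$.

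Choose $k_0\ge2$ large, independently of $A$ and $\alpha$. Suppose $|k|\ge k_0$ and the support meets $[-K,K]$. Then it contains the interval $\pm[K+1,K+2]$ on the side of $v_0$, whose contribution outweighs that of $[-K,K]$.

For $|k|\le k_0$, Step 1, (A.5) and compactness give $K'$ such that $\int_{-K'}^{K'}e^{kv}\varrho P^{-3}dv\ge c>0$, uniformly in $(k,\omega)$. Taking $\alpha$ small and $A$ large completes the proof. ∎

Let $O_x$ be the image of $\sqrt x\,O$ under $(s,\tilde s)\mapsto(s,\tilde s)/\sqrt x$. Define
$$
\phi=(\lambda-\tilde\lambda)^2P^{-3},\qquad f_i=\frac s{(1+\lambda)^i}-\frac{\tilde s}{(1+\tilde\lambda)^i},
$$
$$
N_x=\int\phi\,dO_x,\qquad B_x=\int f_1^2\,dO_x,\qquad V_x=\int\phi\,(1+\Theta)\,dO_x .
$$
For a scale $y\in[z^{1/2},z^{1/4}]$, put
$$
N=\int\mu(v)e^{2v}N_{ye^v}\,dv,\qquad q=\int_z^\infty\ell(x)^2x^{\gamma-1}dx .
$$
Thus $N$ measures the error at scale $y$, and $q$ measures the difference between the two spectra. The quantity $N$ is a mixture of traces of order 2, and $N\lesssim M\lesssim\Lambda^6N$.

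For $\log(x/y)$ in the support of $\mu$, $N_x$ and $N$ are comparable up to absolute constants. Also
$$
f_1=(s-\tilde s)(1-\zeta)/P,\qquad \phi\le(s-\tilde s)^2P^{-2},\qquad (1-\zeta)^2+(2-\zeta)^2\ge\tfrac12 .
$$
Together these give
$$
N\le C(B_y+B_{2y}). \tag{A.6}
$$

**Lemma 4.** *There are absolute constants $\alpha_0,c>0$ such that, for all small $a$, on $\Omega\cap\{N\le2\alpha_0\}$,*
$$
\mathcal GN\ge c\,y^{-1/2}N-z^{-C}q .
$$

*Proof.* Apply the rules to $\tau(R_u\Delta\tilde R_{u'}\Delta)$. Use $d\Delta=S\,dW\,D+D\,dW\,\tilde S$ for the first factor $\Delta$, and its transpose for the second. The second-order terms are
$$
\int(\lambda-\tilde\lambda)^2\left[\frac{n(u)}{\tilde\lambda+u'}\Big(\frac1{s+\tilde s}-\frac s{\lambda+u}\Big)^2+\frac{\tilde n(u')}{\lambda+u}\Big(\frac1{s+\tilde s}-\frac{\tilde s}{\tilde\lambda+u'}\Big)^2\right]dO+\Xi^2-X^2-\tilde X^2, \tag{A.7}
$$
where
$$
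X=\tau(DR_uS),\qquad\tilde X=\tau(D\tilde R_{u'}\tilde S),\qquad\Xi=\tau(SR_u\Delta\tilde R_{u'}\tilde S)-X-\tilde X .
$$
Indeed, the pairs of increments adjacent to $R_u$ combine into
$$
(D-\Delta R_uS)\,dW\,SR_uS\,dW\,(D-SR_u\Delta),
$$
which gives the first square. The second square arises in the same way from $\tilde R_{u'}$. The seven mixed pairs give $2X\tilde X-2(X+\tilde X)Y+Y^2$, where $Y=\Xi+X+\tilde X$.

By scaling, $\sqrt x\,\mathcal GN_x$ is obtained as follows. Replace $O$ by $O_x$ in every trace in (A.7), apply $\frac14\partial_u^2\partial_{u'}^2$ at $u=u'=1$, and add a first-order term $O(\sqrt xN_x)$. The derivative annihilates $X^2$ and $\tilde X^2$. In the next two steps, all traces refer to $O_x$.

*The integral term.* Put $\chi=(1-\zeta)/(s+\tilde s)$. The first square contributes the integral of $\phi$ times
$$
\tfrac12n''\chi^2(1+\lambda)+2n'\chi s+n\,\frac{\lambda-2\chi s}{1+\lambda}.
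$$
The coefficients of $n,n',n''$ are $O(1+\Theta)$. On $\Omega$, the rescaled values at $u=1$ are $(n,n',n'')=(1,-\frac12,\frac34)+o(1)$. At these limiting values, the expression and its mirror image sum to $\varrho$. The total is therefore $\int\phi\varrho\,dO_x+o(V_x)$.

*The term $\Xi^2$.* With $A_u=s/(\lambda+u)$, partial fractions give
$$
\Xi=(u-u')E-\tfrac12\{\ell(u)+\ell(u')\},\qquad E=\int\big(\tfrac12A_uA_{u'}+\tfrac12\tilde A_u\tilde A_{u'}-A_u\tilde A_{u'}\big)\,dO_x .
$$
The derivatives of $\Xi$ and $\ell$ that occur are $\lesssim d$. By (A.3), the terms involving $\ell$ are thus $\lesssim d(\rho d+\rho^{-3}\sqrt q)$ for any $\rho\in(0,1]$.

The remaining term is $\mathcal D(E^2)$, where $\mathcal D=\frac12\partial_u^2-2\partial_u\partial_{u'}+\frac12\partial_{u'}^2$. Split $E$ into its symmetric part $\frac12\int(A_u-\tilde A_u)(A_{u'}-\tilde A_{u'})\,dO_x$ and its antisymmetric part $(u-u')E_1$. Their cross term vanishes under $\mathcal D$ on the diagonal. With inner products in $L^2(O_x)$, we get
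$$
\mathcal D(E^2)=6E_1^2+\|f_1\|^2\big(\langle f_1,f_3\rangle-\|f_2\|^2\big)-\tfrac12\langle f_1,f_2\rangle^2\ \ge\ -B_x\int\big(|f_1f_3|+\tfrac32f_2^2\big)\,dO_x .
$$

The last integral is at most $CV_x$. To see this, assume $s\ge\tilde s$ and put $\iota=(1+\lambda)^{-1}\le\tilde\iota$. Then $\phi\Theta=f_1^2(\iota+\tilde\iota)$. With $k_0=s\iota(\tilde\iota-\iota)$,
$$
|f_2|\le|f_1|\tilde\iota+k_0,\qquad|f_3|\le|f_1|\tilde\iota^2+2\tilde\iota k_0 .
$$
If $\tilde s\le2$, then $k_0^2\le5\phi$. If $\tilde s>2$, then $s+\tilde s\le2(\zeta-1)$, so $k_0^2\le4f_1^2\iota$. This proves the bound.

*Conclusion.* We have shown that
$$
\sqrt x\,\mathcal GN_x\ge\int\phi\{\varrho-\alpha(1+\Theta)\}\,dO_x+\big(\alpha-o(1)-CB_x\big)V_x-Cz^{-C}d\big(\rho d+\rho^{-3}\sqrt q\big). \tag{A.8}
$$

On $\Omega$, $\int\lambda(\lambda+u)^{-1}dO_x\le2u^{-1/2}$ whenever $xu\ge z$, and likewise for $\tilde\lambda$. Hence, for fixed $K$, the region $\max(\lambda,\tilde\lambda)\notin[1/K,K]$ contributes at most $CK^{-1/2}$ to $B_x$. Elsewhere $f_1^2\le C_K\phi$. Choosing $K$ large and then $\alpha_0$ small makes $CB_x\le\alpha/4$.

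Next, $V_x\ge N_x$ and $V_x\ge\int(s-\tilde s)^2P^{-2}dO_x\gtrsim d^2$. Take $\rho$ to be a high power of $z$. By Young's inequality, the subtracted term at the end of (A.8) is at most $\alpha V_x/4+z^{-C}q$.

Finally, put $x=ye^v$, multiply (A.8) by $\mu(v)e^{2v}x^{-1/2}$, and integrate in $v$. The first term becomes
$$
y^{-2}\int(\lambda-\tilde\lambda)^2\int\mu(v)\,f(s/\sqrt x,\tilde s/\sqrt x)\,dv\,dO,
$$
which is nonnegative by Lemma 3. ∎

### A.4 Saturation of the small scales

For a process $X_t$ and $T\ge1$, write $\mathbb S[X]=\delta\sum_{0\le t<\lfloor T/\delta\rfloor}\mathbb EX_t$. Below, $o(T)$ means $o(1)\,T$, uniformly in $T$, $y$ and $\eta$.

We use the following case of Theorem 8 of Carbery and Wright (2001). If $Q\ge0$ is a nonzero polynomial of degree at most 4 in a standard Gaussian vector of any dimension, then
$$
\mathbb P(Q\le u\,\mathbb EQ)\le Cu^{1/4}\qquad(u>0). \tag{A.9}
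$$

**Lemma 5.** $\mathbb S[\mathbf 1\{N\le\alpha_0\}]=o(T)$.

*Proof. Step 1: lower tails.* For any two vectors,
$$
\|\boldsymbol Y\boldsymbol Y^\top-\tilde{\boldsymbol Y}\tilde{\boldsymbol Y}^\top\|_F^2\ge\tfrac12|\boldsymbol Y-\tilde{\boldsymbol Y}|^2\,|\boldsymbol Y+\tilde{\boldsymbol Y}|^2 .
$$
At time $-1$, the right side has conditional mean $2\eta^2(\operatorname{tr}H)^2$. Since $\tau(H)\ge\delta/2$ always, (A.9) gives
$$
\mathbb E\log^-M_0\le2\log(1/\eta)+C\log(1/a)\le Cz^{-1/10}. \tag{A.10}
$$
Squared norms of centered, jointly Gaussian vectors are nonnegatively correlated. So at later times the same inequality gives
$$
\mathbb E_\circ M_+\ge\{(1-\delta)^2-a^2\}M+\tfrac12\delta\,\tau(H)\,d^2. \tag{A.11}
$$
In particular, $M_t>0$ almost surely.

Put $w=d^2/M$ and $\hat w=\min(w,1/\delta)$. On $\Omega$ we have $w\ge1/400$. For $Q\in\{M,N\}$, let $L=\log(Q_+/Q)$. Since $Q/Q_+\lesssim\Lambda_+^6M/M_+$, the bounds (A.9) and (A.11) give
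$$
\mathbb E_\circ e^{-L/10}\lesssim\Lambda^C\{1+\delta w\,\tau(H)\}^{-1/10}. \tag{A.12}
$$
Hence $\|L^-\|_k\lesssim\Lambda^C$ in every state. By Lemma 2, the unfavorable contributions of $\Omega^c$ to the sums below are at most $\varepsilon T$.

*Step 2: logarithmic increments.* Let $\Omega_1=\Omega\cap\{\delta w\le\kappa^{-1/2}\}$ and $\Omega_2=\Omega\setminus\Omega_1$.

On $\Omega_1$, Lemma 1 shows that $X=e^L-1$ satisfies $\|X\|_4^2\lesssim a^2w+\delta^2w^2\le\varepsilon\delta w$. The inequality $|L-X|+L^2\le CX^2\{1+(L^-)^2\}$ then gives
$$
|\mathbb E_\circ L-\delta\,\mathcal GQ/Q|+\mathbb E_\circ L^2\le\varepsilon\delta w\qquad\text{on }\Omega_1. \tag{A.13}
$$

We claim that, on $\Omega_2$,
$$
\mathbb E_\circ L^-\le\varepsilon\delta\hat w,\qquad\text{and}\qquad\mathbb E_\circ L\ge c\,\delta\hat w\ \text{ if }Q=M. \tag{A.14}
$$
The quantity $Q_+$ is a nonnegative quadratic form in $\Delta_+$. Write $Q_+/Q=1+X+J$, where $J\ge0$ is the part quadratic in $\Delta_+-(1-\delta)\Delta$. By the last assertion of Lemma 1,
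$$
\|X\|_2\lesssim a\sqrt w=\sqrt{\delta w/\kappa}\le\kappa^{-1/4}\delta w .
$$
If $\delta w\le\kappa^{1/2}$, this gives $\|X\|_2\le\varepsilon\delta\hat w$. The first claim then follows from $L^-\le2|X|(1+L^-)$. If $\delta w>\kappa^{1/2}$, it follows from (A.12).

For $Q=M$, the variable $J$ is a quartic polynomial with mean at least $c\delta w$, by (A.11). By (A.9), $X+J\ge c'\delta w$ with probability at least $1/2$. Together with the first claim, this proves the second.

*Step 3: a bound on $w$.* Put $\bar\tau=\{\tau(H)+\tau(\tilde H)\}/2$, so that $0\le\tau(S\tilde S)=\bar\tau-d^2/2$. Then
$$
\mathcal GM=-2M+\tau(H)^2+\tau(\tilde H)^2-2\tau(S\tilde S)^2\ge-2M+\bar\tau d^2 .
$$
Hence $\mathcal GM/M\ge-2+w/3$ on $\Omega$. Sum the increments of $\log M$, using (A.10), (A.13), (A.14) and $\mathbb E\log M_t\le C$. We obtain
$$
\mathbb S[\hat w\,\mathbf 1_\Omega]\lesssim T,\qquad\text{and therefore}\qquad\mathbb S[\mathbf 1_{\Omega_2}]\le\varepsilon T. \tag{A.15}
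$$

*Step 4: the spectral difference is negligible relative to $M$.* Let $U=\log(1+q/M)$. On $\Omega$, Lemma 1 and (A.2) give $\mathbb E_\circ q_+\le(1-\gamma\delta)q+\varepsilon\delta d^2$. On $\Omega_1$, Jensen's inequality for $\log(M+q)$ and (A.13) yield
$$
\frac{\mathbb E_\circ U_+-U}\delta\le-\frac q{M+q}\Big(\gamma+\frac{\mathcal GM}M\Big)+\varepsilon w\le-\frac{qw}{6(M+q)}+\varepsilon w .
$$
Since $M+q\lesssim d^2$, we have $qw/(M+q)\gtrsim q/M$.

In every state,
$$
U_+-U\le\log^-(M_+/M)+2\log(1+\Upsilon),\qquad\Upsilon=\frac{|\sqrt{q_+}-\sqrt q|}{\sqrt{\max(M,M_+)}} .
$$
By Lemma 1, the numerator of $\Upsilon$ has conditional $L^2$ norm $\lesssim\Lambda^Cad$. Using the denominator $\sqrt M$ gives the first bound below. Using $\sqrt{M_+}$, with (A.9) and (A.11), gives the second:
$$
\mathbb E_\circ\Upsilon\lesssim\Lambda^Ca\sqrt w,\qquad\mathbb E_\circ\Upsilon^{1/5}\lesssim\Lambda^C\{\kappa\,\tau(H)\}^{-1/10}.
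$$
Apply the first when $\delta w\le\kappa^{1/2}$ and the second otherwise. This shows that $\mathbb E_\circ U_+-U\le\varepsilon\delta\hat w$ on $\Omega_2$. The second bound, with $\tau(H)\ge\delta/2$, also makes $\Omega^c$ negligible.

Initially $\Delta_0$ has rank at most two. Hence $q_0\lesssim\kappa^{-2}\|\Delta_0\|_{\rm tr}^2\le2M_0/\kappa$, so $U_0\le\varepsilon$. Summing the increments of $U\ge0$ and using (A.15), we get
$$
\mathbb S[\mathbf 1_{\Omega_1}\,q/M]\le\varepsilon T. \tag{A.16}
$$

*Step 5: escape from the diagonal.* Choose a smooth $\psi$ with $0\le\psi'\le1$, such that $\psi'=1$ below $\log\alpha_0$ and $\psi'=0$ above $\log(2\alpha_0)$. On $\Omega_1$, Lemma 4 and (A.13) give
$$
\mathbb E_\circ\psi(\log N_+)-\psi(\log N)\ge\delta\big(c\,y^{-1/2}\mathbf 1\{N\le\alpha_0\}-z^{-C}q/M-\varepsilon w\big).
$$
Elsewhere, the left side is at least $-\mathbb E_\circ L^-$. The function $\psi$ is bounded above. Summing, and using (A.10) and (A.14)–(A.16), we find
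$$
y^{-1/2}\,\mathbb S[\mathbf 1_{\Omega_1}\mathbf 1\{N\le\alpha_0\}]\le Cz^{-1/10}+\varepsilon T .
$$
Since $y^{1/2}\le z^{1/8}$ and $\mathbb S[\mathbf 1_{\Omega_1^c}]\le\varepsilon T$, the lemma follows. ∎

### A.5 Proofs of the main results

*Proof of Theorem 1.* Let $\Pi=s\tilde s\,O$. Its total mass is $\varpi=\tau(S\tilde S)\ge0$. With $P_x=(\lambda+x)(\tilde\lambda+x)$, define
$$
F(x)=\int\frac{d\Pi}{P_x},\qquad r_x=2x^2g(x)F(x),\qquad J_y=\int\sqrt{\frac y{P_y}}\,d\Pi,\qquad\mathcal E_y=\int_y^\infty\frac{G(x)}{\sqrt{1+x}}\,dx .
$$
Here $G(x)=\int s\tilde s\,P_x^{-1}d\Pi$. Since $P_x\ge(x+s\tilde s)^2$, we have $0\le\mathcal E_y\le\varpi$.

Also $B_x=x^{3/2}(-n'-\tilde n'-2F)$ and $-g'=1/(2x^2g)$. So on $\Omega$, for $x,y\ge z$,
$$
1-r_x=\sqrt{1+x}\,B_x+O(\varepsilon),\qquad0\le r_x\le2,\qquad J_y\le\sqrt{y\,n(y)\tilde n(y)}\le2 .
$$

*Step 1: the balance law.* Using $HR_x=I-xR_x$, the rules give
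$$
\mathcal GG=-x\int\frac{s\tilde s}{P_x}\Big(\frac{1+n}{\lambda+x}+\frac{1+\tilde n}{\tilde\lambda+x}\Big)d\Pi+x^2F^2 .
$$
On $\Omega$, we may replace $1+n$ and $1+\tilde n$ by $g$. The first term then becomes $xgG'$, and we get
$$
\mathcal G\mathcal E_y=\int_y^\infty\sqrt x\Big(G'+\frac F2\Big)dx-\int_y^\infty\frac{\sqrt xF}2\cdot\frac{(1-r_x)+x}{1+x}\,dx+O(\varepsilon).
$$
Integration by parts and partial fractions evaluate the first integral as
$$
-\sqrt y\,G(y)+\int\frac{\arctan(s/\sqrt y)-\arctan(\tilde s/\sqrt y)}{s-\tilde s}\,d\Pi\ \le\ \frac\pi2J_y .
$$
The inequality holds because the sine of the numerator is $(s-\tilde s)\sqrt{y/P_y}$.

By (A.4) and the Cauchy–Schwarz inequality, $\Pi$ has vanishing mass outside any neighborhood of $[0,1]^2$. On that square, $P_x\le(1+x)^2$. Therefore, on $\Omega$ and for $y\le z^{1/4}$,
$$
\int_y^\infty\frac{x^{3/2}F}{2(1+x)}\,dx\ge\frac{3\pi}{16}\,\varpi-o(1),\qquad\mathcal E_y\ge\frac23\,\tau(H\tilde H)-o(1). \tag{A.17}
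$$
Since $3\pi/16>1/2$, we conclude that, on $\Omega$,
$$
\mathcal G\mathcal E_y\le\frac\pi2J_y-\frac14\int_y^\infty\frac{r_xB_x}{x(1+x)}\,dx-\frac\varpi2+o(1). \tag{A.18}
$$
The only positive term, $J_y$, bounds the supply of correlation from smaller scales.

*Step 2: the supply vanishes.* Sum (A.18) over time with $y=z^{1/2}$, using Lemmas 1 and 2. This gives
$$
\mathbb S\Big[\mathbf 1_\Omega\int_{z^{1/2}}^1r_xB_x\,\frac{dx}x\Big]\le CT .
$$
Hence some deterministic $y\in[z^{1/2},z^{1/4}]$ satisfies
$$
\mathbb S[\mathbf 1_\Omega(r_yB_y+r_{2y}B_{2y})]\le CT/\log(1/z).
$$
Fix this $y$. Since $r_{2y}\ge r_y/4$, (A.6) gives $\mathbb S[\mathbf 1_\Omega r_yN]=o(T)$. Lemma 5 then gives $\mathbb S[\mathbf 1_\Omega r_y]=o(T)$.

For fixed $K\ge1$, the region $\lambda,\tilde\lambda\le Ky$ contributes at most $Kr_y$ to $J_y$. By the Cauchy–Schwarz inequality, the region $\lambda>Ky$ contributes at most
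$$
\{2y\,n(Ky)\,\tilde n(y)\}^{1/2}\le CK^{-1/4},
$$
and so does the region $\tilde\lambda>Ky$. As $K$ is arbitrary, $\mathbb S[\mathbf 1_\Omega J_y]=o(T)$.

*Step 3: decay.* Let $A_t$ be the expectation of $\mathcal E_y$ at time $t$. By (A.18) and Step 2,
$$
A_{t+1}\le A_t-\frac\delta2\,\mathbb E\varpi_t+\delta\rho_t,\qquad\rho_t\ge0,\qquad\delta\sum_{t<\lfloor T/\delta\rfloor}\rho_t=o(T).
$$
We also know that $0\le A_t\le\mathbb E\varpi_t\le1/2$. It follows that
$$
\mathbb S[\varpi]\le1+o(T),\qquad A_{\lfloor T/\delta\rfloor}\le\tfrac12e^{-T/2}+o(T). \tag{A.19}
$$

*Step 4: portfolios.* The joint law of the two paths is rotation invariant. So the return correlation at time $t$ equals $2\,\mathbb E\varpi_t$, which proves (ii).

Rotation invariance also gives
$$
p(p+2)\operatorname{Cov}(\boldsymbol v^\top H\boldsymbol v,\boldsymbol v^\top\tilde H\boldsymbol v)=\operatorname{Cov}(\operatorname{tr}H,\operatorname{tr}\tilde H)+2\kappa\,\mathbb E\tau(H\tilde H)-\kappa h .
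$$
By (A.1),
$$
\operatorname{Var}(\operatorname{tr}H)=\frac{2a^2\,\mathbb E\operatorname{tr}H^2}{1-(1-\delta)^2}=O(1).
$$
The covariance formula also holds with $\tilde H=H$, and $\mathbb E\tau(H^2)\to1/8$. The correlation in (i) is therefore $8\,\mathbb E\tau(H\tilde H)+o(1)$. For $T\ge1$, the upper bound follows from (A.17) and (A.19). For $T<1$ it is trivial.

Finally, each step multiplies the covariance of the two portfolio variances by $(1-\delta)^2$. It then adds $a^2$ times the expected conditional covariance of two squared Gaussian variables, which is nonnegative. The paths agree at time $-1$, so the correlation is at least $(1-\delta)^{2(t+1)}$. ∎

*Proof of Theorem 2.* (i) Take $\eta=1$. Given $(H_{-1},\boldsymbol e_0,\dots,\boldsymbol e_t)$, the returns $\boldsymbol Y_t$ and $\tilde{\boldsymbol Y}_t$ are iid. Conditioning on less, and using stationarity, we get
$$
\operatorname{Cov}(\boldsymbol v^\top\boldsymbol Y_t,\boldsymbol v^\top\tilde{\boldsymbol Y}_t)\ge\operatorname{Var}\big(\mathbb E[\boldsymbol v^\top\boldsymbol Y_0\mid\boldsymbol e_{-t},\dots,\boldsymbol e_0]\big).
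$$
As $t\to\infty$, the right side increases to $\operatorname{Var}(\mathbb E[\boldsymbol v^\top\boldsymbol Y_0\mid\mathcal S])$, because later shocks are independent of the past. Divide Theorem 1(ii) by $T$ and let $T\to\infty$ for each fixed model. The uniformity in $T$ gives (i).

(ii) Now let $H$ and $\tilde H$ be stationary solutions that are conditionally independent given $\mathcal S$. The conditional law of $(H_s)_{s\le t}$ depends only on $(\boldsymbol e_s)_{s<t}$. Hence $\boldsymbol e_t$ is independent of the joint past. The pair is also stationary and rotation invariant.

By (i), $\mathbb E\tau(S\tilde S)\to0$. By the moment bounds of Lemma 2, $\mathbb E\tau(S\tilde S)^2\to0$ as well. Therefore
$$
\mathbb E(\boldsymbol v^\top S\tilde S\boldsymbol v)^2\le\frac{\kappa^2\,\mathbb E\tau(S\tilde S)^2+2\kappa\,\mathbb E\tau(H\tilde H)}{p(p+2)}=o(h^2).
$$

With $h_t=\boldsymbol v^\top H_t\boldsymbol v$, the process $Z^*_t=\sqrt\kappa\,(h_t/h-1)$ satisfies
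$$
Z^*_t=\sqrt\delta\sum_{j\ge0}(1-\delta)^j\chi_{t-1-j},\qquad\chi_t=\{(\boldsymbol v^\top\boldsymbol Y_t)^2-h_t\}/h .
$$
The martingale differences $\chi_t$ and $\tilde\chi_t$ have bounded fourth moments. In particular $Z^*_t$ is bounded in $L^2$, so $h_t/h\to1$ and $Z_t-Z^*_t\to0$ in probability.

The conditional variance $2h_t^2/h^2$ of $\chi_t$ tends to 2 in $L^1$, and likewise for $\tilde\chi_t$. Their conditional covariance $2(\boldsymbol v^\top S_t\tilde S_t\boldsymbol v)^2/h^2$ tends to 0 in $L^1$. By the martingale central limit theorem, the finite-dimensional laws of $(Z,\tilde Z)$ on the time scale $1/\delta$ converge to those of two independent copies of $\mathsf Z$.

Consequently, $\mathbb E[f(Z)\mid\mathcal S]$ has mean tending to $\mathbb Ef(\mathsf Z)$. Its second moment is $\mathbb E[f(Z)f(\tilde Z)]$, which tends to $\{\mathbb Ef(\mathsf Z)\}^2$. This proves (ii). ∎

*Proof of Proposition 1.* We use the Bures–Wasserstein metric
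$$
|\Delta|_H^2=\sup_{\Gamma=\Gamma^\top}\{\operatorname{tr}\Gamma\Delta-\operatorname{tr}\Gamma H\Gamma\}.
$$
The supremum is attained when $\Delta=\Gamma H+H\Gamma$, and it then equals $\|\Gamma S\|_F^2$. If $\Delta=XB^\top+BX^\top$ and $BB^\top\preceq H$, then $|\Delta|_H\le\|X\|_F$.

The derivative of $H^{1/2}$ in direction $\Delta$ is $\Gamma S+K$. In an eigenbasis of $H$,
$$
K_{ij}=\Gamma_{ij}\,s_i\,\frac{s_i-s_j}{s_i+s_j}.
$$
Thus $K$ is orthogonal to $\Gamma S$, and $\|K\|_F\le\|\Gamma S\|_F$. In particular, $\|S-\tilde S\|_F$ lies between the geodesic distance and $\sqrt2$ times that distance; compare Araki and Yamagami (1981).

Put $B=[\sqrt b\,S,\ \sqrt a\,S\boldsymbol e]$, so that $BB^\top\preceq H_+$. The derivative of $H\mapsto H_+$ in direction $\Delta$ is $XB^\top+BX^\top$, for either of the choices
$$
X=[\sqrt b\,\Gamma S,\ \sqrt a\,(\Gamma S+K)\boldsymbol e],\qquad X=[\sqrt b\,\Gamma S+ab^{-1/2}K\boldsymbol e\boldsymbol e^\top,\ \sqrt a\,\Gamma S\boldsymbol e].
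$$
The better choice gives
$$
\mathbb E\|X\|_F^2\le\big(1-\delta+\min\{a,(p+2)a^2/b\}\big)\,|\Delta|_H^2 .
$$
Integrating along curves and applying Minkowski's inequality shows that the geodesic distance contracts in $L^2$. Hence $\mathbb E|\boldsymbol Y_t-\tilde{\boldsymbol Y}_t|^2=\mathbb E\|S_t-\tilde S_t\|_F^2$ decays geometrically.

Apply this to the stationary pair that is conditionally independent given $\mathcal S$. Its two paths must coincide. So $\boldsymbol Y_t$ is $\mathcal S$-measurable and, since later shocks are independent of the past, it is a function of $(\boldsymbol e_s)_{s\le t}$. ∎
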